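\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Price of Anarchy Bound for Polynomial Bottleneck Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a {\em polynomial bottleneck game}, unweighted players choose subsets of a resource set $R$. A resource with $C_r$ users charges $C_r^M$ to each of them, for a fixed integer $M\ge 1$, and the social cost is $\max_r C_r$. Kannan, Busch and Vasilakos showed that the worst-case price of anarchy of pure Nash equilibria in these games is $\Theta(|R|^{1/(M+1)})$. We prove their upper bound from the definitions in a few lines. After the equilibrium conditions are added, it is enough to know that the polynomial $x^{M+1}-(x+1)^M$ grows like its leading term. The argument also gives the best constant. If $-B$ is the minimum of this polynomial over the nonnegative integers, then the worst-case price of anarchy, over arbitrary strategy sets, is $(B|R|)^{1/(M+1)}$ up to an additive error bounded in terms of $M$ alone.
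\end{abstract}

\section{Introduction}
\label{section:intro}

We consider atomic congestion games in which the quality of an outcome is its {\em bottleneck congestion} $C$, the largest number of players that share one resource. In a network this is the load of the busiest link, and in a scheduling problem it is the load of the busiest machine. The loss caused by selfish behavior is measured by the {\em price of anarchy} ($PoA$)~\cite{KP99}, which compares the worst pure Nash equilibrium with the smallest attainable congestion $C^*$.

This loss depends on what the players pay. If a player pays only the largest congestion among its resources, the price of anarchy can be linear in the number of resources $|R|$~\cite{BM09}. Kannan, Busch and Vasilakos~\cite{KBV10} studied {\em polynomial bottleneck games}, where a player pays the sum of the $M$th powers of the congestions of its resources. Their main theorem states that, for every fixed integer $M\ge1$,
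\[
PoA=O\bigl(|R|^{1/(M+1)}\bigr),
\]
and that some games attain this order. Their proof transforms the game in phases, until every user of a highly congested resource uses no other resource. It then counts resources in an acyclic expansion graph of the transformed game.

\subsection{Contributions}

We give a direct proof of this theorem, for all $M\geq 1$ and arbitrary strategy sets. We add the equilibrium conditions and count congestion in whole multiples of $C^*$. The result is that the values of one fixed polynomial,
\[
P(x)=x^{M+1}-(x+1)^M,
\]
at the $|R|$ rescaled congestions have a nonpositive sum. Since $P$ is bounded below on the nonnegative integers, each of these values is at most a constant times $|R|$, and the theorem follows. The proof relies on no earlier result.

The simplification also sharpens the bound. Let $-B$ be the minimum of $P$ over the nonnegative integers. We obtain
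\[
PoA<(B|R|)^{1/(M+1)}+M+2,
\]
and we construct games that come within an additive constant of this bound for every fixed $M$. These refinements are not needed for the theorem of~\cite{KBV10}, which consists of Theorems~\ref{theorem:main} and~\ref{theorem:lower} below.

\subsection{Related Work}

Rosenthal~\cite{R73} showed that congestion games have pure Nash equilibria. The bottleneck social cost was studied in~\cite{BO07,BM09} for players who pay for their worst resource, and in~\cite{KB10} for exponential player costs.

The methods closest to ours come from work on the {\em total} player cost, by Christodoulou and Koutsoupias~\cite{CK05}, Awerbuch, Azar and Epstein~\cite{AAE05}, and Aland {\it et al.}~\cite{ADGMS11}. They show that the total cost $\sum_r C_r^{M+1}$ of an equilibrium is within a constant factor $K_M$ of that of any other state. This already implies the upper bound of~\cite{KBV10}, because
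\[
C^{M+1}\le \sum_{r\in R} C_r^{M+1}\le K_M\,|R|\,(C^*)^{M+1}.
\]
It is the simplest route to the theorem that we know of from earlier work. Caragiannis~\cite{C11} passes through the $\ell_{p+1}$ norm of the loads in a similar way to bound the makespan in scheduling games.

On that route the work lies in obtaining $K_M$. One adds the equilibrium conditions, and must then separate the equilibrium congestion $x$ from the optimal congestion $y$ in terms of the form $y(x+1)^M$. This is done with H\"older's inequality and further estimates, or by finding $\lambda$ and $\mu<1$ for which one can prove the {\em smoothness} inequality $y(x+1)^M\le\lambda y^{M+1}+\mu x^{M+1}$ (see~\cite{R15}). We keep the summation, which is standard, and dispense with the separation. For the bottleneck cost, every $y$ can be replaced by the same number $C^*$, which then cancels. Passing through the total cost also loses a constant factor. For $M=1$ the best value $K_1=5/2$ gives $\sqrt{5|R|/2}$, while the true worst case is $\sqrt{|R|}+O(1)$.

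Our other ingredients have precedents in the same literature. The positive root of $P$ governs the exact bounds of~\cite{ADGMS11}. As we recall it, that paper also uses division with remainder to reduce its two-variable inequality to $y=1$, and our rounding is the same device. Kannan, Busch and Spirakis~\cite[Lemma~4]{KBS13} read the summed equilibrium conditions as a balance between overloaded and underloaded resources, as we do. Cyclic lower bound instances for the total cost appear in~\cite{CK05,ADGMS11,KBS13}. We are not aware of an earlier determination of the leading constant for the bottleneck cost.

\subsection*{Outline of Paper}

Section~\ref{section:definitions} fixes the notation. Section~\ref{section:anarchy} proves the upper bound, and Section~\ref{section:lower} shows that it is tight.

\section{Definitions}
\label{section:definitions}

Fix an integer $M\ge1$. Constants in asymptotic notation depend only on $M$. A {\em polynomial bottleneck game} $G$ has:
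\begin{itemize}
\item a finite nonempty set of players;
\item a finite nonempty set $R$ of resources;
\item for each player, a nonempty family of subsets of $R$, called its {\em strategies}.
\end{itemize}
A {\em state} $S$ assigns a strategy $S_i$ to each player $i$. The {\em congestion} $C_r(S)$ of a resource $r$ is the number of players $i$ with $r\in S_i$. The cost of player $i$ and the social cost are
\[
pc_i(S)=\sum_{r\in S_i}C_r(S)^M,
\qquad
C(S)=\max_{r\in R}C_r(S).
\]
A state is a {\em Nash equilibrium} if no player can lower its cost by changing only its own strategy.

Let $S^*$ be a state of minimum social cost, and put $C^*=C(S^*)$. If $C^*=0$, then the empty strategy is available to every player, and every equilibrium has social cost $0$. We exclude this trivial case, so that $C^*\ge1$. The price of anarchy $PoA(G)$ is the maximum of $C(S)/C^*$ over all Nash equilibria $S$.

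The polynomial $P(x)=x^{M+1}-(x+1)^M$ has leading term $x^{M+1}$, so it attains a minimum over the nonnegative integers. We denote this minimum by $-B$. The integer $B$ depends only on $M$, and $B\ge -P(0)=1$.

\section{Price of Anarchy}
\label{section:anarchy}

\subsection{Price of Anarchy for Arbitrary Games}

\begin{theorem}[Upper bound of~\cite{KBV10}]
\label{theorem:main}
Every polynomial bottleneck game $G$ has $PoA(G)=O(|R|^{1/(M+1)})$.
\end{theorem}

\begin{IEEEproof}
Let $S$ be a Nash equilibrium, and write $C_r=C_r(S)$. A move of player $i$ to $S_i^*$ raises each congestion by at most one and does not lower the player's cost. Hence
\[
\sum_{r\in S_i}C_r^M\le\sum_{r\in S_i^*}(C_r+1)^M .
\]
Add these inequalities over all players. Resource $r$ occurs $C_r$ times on the left and at most $C^*$ times on the right, so
\begin{equation}
\label{eqn:sum}
\sum_{r\in R}C_r^{M+1}\le C^*\sum_{r\in R}(C_r+1)^M .
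\end{equation}
Let $q_r=\lfloor C_r/C^*\rfloor$. Since $C_r$ and $C^*$ are integers, $C^*q_r\le C_r$ and $C_r+1\le C^*(q_r+1)$. Substituting in~\eqref{eqn:sum} and cancelling $(C^*)^{M+1}$ gives
\[
\sum_{r\in R}P(q_r)\le 0 .
\]
Every term of this sum is at least $-B$, so every term satisfies
\begin{equation}
\label{eqn:each}
P(q_r)\le B|R| .
\end{equation}
As $P$ has leading term $x^{M+1}$, it follows that $C_r/C^*<q_r+1=O(|R|^{1/(M+1)})$ for every $r$.
\end{IEEEproof}

\subsection{An Explicit Bound}

The last step of the proof can be made quantitative.

\begin{corollary}
\label{corollary:explicit}
Every polynomial bottleneck game $G$ has
\[
PoA(G)<(B|R|)^{1/(M+1)}+M+2 .
\]
\end{corollary}

\begin{IEEEproof}
Let $x\ge M+1$. By the mean value theorem, $x^{M+1}\ge(x+1)^{M+1}-(M+1)(x+1)^M$, and therefore
\[
P(x)\ge(x-M-1)(x+1)^M\ge(x-M-1)^{M+1}.
\]
If $q_r\ge M+1$, then~\eqref{eqn:each} gives $q_r\le(B|R|)^{1/(M+1)}+M+1$. The same bound is trivial for smaller $q_r$. Finally, $C_r/C^*<q_r+1$.
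\end{IEEEproof}

This proof also shows that $P(x)\ge0$ for $x\ge M+1$, so $B$ can be found by checking $x=0,\dots,M$. For $M=1,2,3,4$ we get $B=1,3,11,49$. In general $B\le(M+1)^M$, so the leading constant $B^{1/(M+1)}$ is less than $M+1$.

\section{Lower Bound}
\label{section:lower}

\subsection{Tightness of the Exponent}

The following instance is due to~\cite{KBV10}. We include it to complete the proof of their theorem.

\begin{theorem}[Lower bound of~\cite{KBV10}]
\label{theorem:lower}
For every integer $z\ge1$ there is a polynomial bottleneck game $G$ with $z$ resources and $PoA(G)\ge\lfloor z^{1/(M+1)}\rfloor$.
\end{theorem}

\begin{IEEEproof}
Let $n=\lfloor z^{1/(M+1)}\rfloor$. Among the $z$ resources, choose disjoint sets $Q_1,\dots,Q_n$ of size $n^M$, and fix $e\in Q_1$. There are $n$ players, and player $i$ has the strategies $\{e\}$ and $Q_i$. The sets $Q_i$ are disjoint, so $C^*=1$. If all players choose $\{e\}$, each pays $n^M$ and would pay at least $|Q_i|=n^M$ after moving. This state is a Nash equilibrium with social cost $n$.
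\end{IEEEproof}

\subsection{Tightness of the Leading Constant}

Inequality~\eqref{eqn:each} is nearly tight when all resources but one sit at the minimum of $P$. We arrange this by adding players that keep the other resources at the minimizing congestion.

\begin{theorem}
\label{theorem:sharp}
There is a constant $c$, depending only on $M$, such that for every integer $z\ge1$ some polynomial bottleneck game $G$ with $z$ resources has
\[
PoA(G)\ge\lfloor(Bz)^{1/(M+1)}\rfloor-c .
\]
\end{theorem}

\begin{IEEEproof}
Since $P(1)\le P(0)$, there is an integer $a\ge1$ with $P(a)=-B$. Put
\[
w=(a+1)^M=a\cdot a^M+B,
\qquad c=B(w+1),
\]
and let $n=\lfloor(Bz)^{1/(M+1)}\rfloor-c$. Every game has $PoA\ge1$, so we may assume that $n\ge2$. Let $k=\lceil n^M/(Bw)\rceil$.

{\it Resources.} Take a resource $e$ and, apart from it, $nk\ge2$ disjoint {\em blocks} of $w$ resources each, arranged in a cycle. Divide each block into $a$ {\em parts} of size $a^M$ and $B$ {\em spare} resources. The number of resources is
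\begin{align*}
1+nkw&\le\frac{n^{M+1}}{B}+nw+1\\
&\le\frac{n^{M+1}+cn}{B}\le\frac{(n+c)^{M+1}}{B}\le z .
\end{align*}
Add unused resources to bring the total to $z$.

{\it Players.} Every player has two strategies.
\begin{itemize}
\item Each block has $a$ {\em block players}. The first strategy of the $j$th of them is the whole block, and its second strategy is the $j$th part of the next block.
\item There are $n$ {\em main players}, each with first strategy $\{e\}$. Their second strategies partition the $nkB$ spare resources into $n$ sets of size $kB$.
\end{itemize}
All strategies are nonempty and the second strategies are pairwise disjoint, so $C^*=1$.

{\it Equilibrium.} Let every player use its first strategy. Then $e$ has congestion $n$, and every resource in a block has congestion $a$. A block player pays $wa^M$ and would pay $a^M(a+1)^M=wa^M$ after moving. A main player pays $n^M$ and would pay $kB(a+1)^M=kBw\ge n^M$ after moving. The state is thus a Nash equilibrium with social cost at least $n$.
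\end{IEEEproof}

\section{Conclusions}

The upper bound of Kannan, Busch and Vasilakos follows from one sum of equilibrium conditions and the growth of one polynomial. By Corollary~\ref{corollary:explicit} and Theorem~\ref{theorem:sharp}, for fixed $M$ the worst pure price of anarchy of a polynomial bottleneck game with $|R|$ resources is $(B|R|)^{1/(M+1)}+O(1)$. The matching games use prescribed strategy sets. We have not determined the best constant for routing games in which a player may take any path between its endpoints.

\begin{thebibliography}{99}

\bibitem{ADGMS11}
S.~Aland, D.~Dumrauf, M.~Gairing, B.~Monien, and F.~Schoppmann.
Exact price of anarchy for polynomial congestion games.
{\em SIAM Journal on Computing}, 40(5):1211--1233, 2011.
Preliminary version in STACS 2006.

\bibitem{AAE05}
B.~Awerbuch, Y.~Azar, and A.~Epstein.
The price of routing unsplittable flow.
In {\em Proc. 37th ACM Symposium on Theory of Computing (STOC)}, pages 57--66, 2005.

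\bibitem{BO07}
R.~Banner and A.~Orda.
Bottleneck routing games in communication networks.
{\em IEEE Journal on Selected Areas in Communications}, 25(6):1173--1179, 2007.

\bibitem{BM09}
C.~Busch and M.~Magdon-Ismail.
Atomic routing games on maximum congestion.
{\em Theoretical Computer Science}, 410(36):3337--3347, 2009.

\bibitem{C11}
I.~Caragiannis.
Efficient coordination mechanisms for unrelated machine scheduling.
arXiv:1107.1814, 2011.

\bibitem{CK05}
G.~Christodoulou and E.~Koutsoupias.
The price of anarchy of finite congestion games.
In {\em Proc. 37th ACM Symposium on Theory of Computing (STOC)}, pages 67--73, 2005.

\bibitem{KB10}
R.~Kannan and C.~Busch.
Bottleneck congestion games with logarithmic price of anarchy.
In {\em Proc. 3rd Symposium on Algorithmic Game Theory (SAGT)}, pages 222--233, 2010.

\bibitem{KBS13}
R.~Kannan, C.~Busch, and P.~Spirakis.
The price of anarchy is unbounded for congestion games with superpolynomial latency costs.
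arXiv:1308.4101, 2013.

\bibitem{KBV10}
R.~Kannan, C.~Busch, and A.~V. Vasilakos.
Polynomial bottleneck congestion games with optimal price of anarchy.
arXiv:1010.4812, 2010.

\bibitem{KP99}
E.~Koutsoupias and C.~Papadimitriou.
Worst-case equilibria.
In {\em Proc. 16th Symposium on Theoretical Aspects of Computer Science (STACS)}, pages 404--413, 1999.

\bibitem{R73}
R.~W. Rosenthal.
A class of games possessing pure-strategy Nash equilibria.
{\em International Journal of Game Theory}, 2:65--67, 1973.

\bibitem{R15}
T.~Roughgarden.
Intrinsic robustness of the price of anarchy.
{\em Journal of the ACM}, 62(5), Article 32, 2015.

\end{thebibliography}

\end{document}
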